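\documentclass[onecolumn, conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\so}{\mathrm{o}}
\newcommand{\lo}{\mathrm{O}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ep}{\epsilon}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bmY}{\bm{Y}}
\newcommand{\bmx}{\bm{x}}
\newcommand{\bmy}{\bm{y}}
\newcommand{\sqn}{\sqrt{n}}
\newcommand{\PRC}{P_{\mathrm{RC}}}
\newcommand{\Rcrit}{R_{\mathrm{crit}}}
\newcommand{\idx}[1]{\mathbf{1}[#1]}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Exact Asymptotics of\\
Random Coding Error Probability for\\
Nonsingular Channels above the Critical Rate}
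\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks[4]

\begin{abstract}
This paper treats the average error probability of i.i.d.~random codes of fixed rate under maximum likelihood decoding. For nonsingular memoryless channels with finite mutual information, and rates strictly between the critical rate and the mutual information, Honda determined this probability up to a factor $1+\so(1)$, including all lattice cases. His proof combines a saddlepoint expansion around a random point with a bivariate local limit theorem. We give a short, self-contained proof of that theorem, with two misprints in its lattice formula corrected. Conditioning on the received sequence alone makes the problem one-dimensional, and the central limit theorem, Fourier inversion and dominated convergence then suffice. The proof allows general alphabets with transition densities and needs none of the exponential moment conditions assumed before.
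\end{abstract}

\section{Introduction}

Random coding is the standard way to show that good channel codes exist, and its error probability is a benchmark at finite block length. When this probability is held fixed, the achievable rate is described by the normal approximation of Polyanskiy, Poor and Verd\'u \cite{ppv} and Hayashi \cite{hayashi}. When the rate $R$ is held fixed instead, the error probability $\PRC(n)$ decays exponentially in the block length $n$ \cite{gallager_book}, and one asks for an approximation whose \emph{relative} error tends to zero.

Dobrushin \cite{dobrushin} studied this question for strongly symmetric channels, and Gallager \cite{gallager_tight} for discrete channels below the critical rate. Above the critical rate, Altu\u{g} and Wagner \cite{altug} and Scarlett, Martinez and Guill\'en i F\`abregas \cite{scarlett13,scarlett14} gave upper bounds with the right polynomial prefactor for discrete channels. Font-Segura, Martinez and Guill\'en i F\`abregas \cite{font} derived saddlepoint expansions of the random coding union bound.

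Honda obtained the asymptotics of $\PRC(n)$ itself in two stages. In \cite{honda15} he fixed the sent and the received sequences and expanded the pairwise error probabilities around a saddlepoint depending on both. This uses exponential moment conditions and Cram\'er's theorem in function spaces, and it leaves an expectation over a two-dimensional empirical mean. In \cite{honda17} (see also \cite{honda18}) he evaluated that expectation in general. This uses the three cases of Doney's bivariate local limit theorem \cite{doney}, a count of lattice points by equidistribution, several oscillation estimates, and a separate argument for a degenerate covariance matrix.

In this paper we replace both stages by one short argument. It proves the main theorem of \cite{honda17}, which concerns nonsingular channels and rates strictly between the critical rate and the mutual information, assumed finite. The moment conditions are not needed, and two misprints in the lattice formula are corrected (Remark \ref{rem_misprint}). We do not treat the other results of \cite{honda17}, on lower rates and singular channels.

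The idea is never to single out the sent codeword. The error probability of a code is the normalized integral of the sum of the likelihoods minus their maximum. This gives an exact formula for $\PRC(n)$ in which ties do not appear, and which involves only the law of one real sum $S$ given the received sequence. A local estimate is needed only for this conditional law, and it follows from a second moment computation. For the conditional mean of $S$ the central limit theorem is enough, so the lattice structure and the rank of a two-dimensional distribution never matter.

Several ingredients are borrowed. Our change of measure for a codeword given the output is that of \cite{scarlett13,scarlett14}, which follow \cite[Sect.~3.4.5]{thesis}. In \cite{scarlett14} it is already combined with a local limit theorem given the output, and with the conditional variance $v$ below, to get an upper bound for finite alphabets. Exact formulas for $\PRC(n)$ that condition on the sent codeword are found in \cite{ppv,elkayam}. Our Lemma \ref{lem_local} is a conditional estimate of Bahadur--Rao type \cite{bahadur,bovier}. Its proof uses the Fourier method for local limit theorems \cite{feller,stone}, the two-copy computation familiar from random environments \cite{bolthausen}, and the unsmoothing step of the Wiener--Ikehara theorem \cite{korevaar}. The last step of the main proof is in the spirit of Weyl's criterion.

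\section{Preliminary}

We keep the notation of \cite{honda17}. The channel is memoryless and has a jointly measurable transition density $W(y|x)$ with respect to a $\sigma$-finite measure $Q$. Let $X\sim P_X$ be an input, $Y$ its output, and $X'\sim P_X$ independent of $(X,Y)$. We write $\E_{X'}$ for the expectation over $X'$ alone, assume $I(X;Y)<\infty$, and put
\[
\nu(X,Y,X')=\log\frac{W(Y|X')}{W(Y|X)}\in[-\infty,\infty).
\]

The code has $M=M_n$ codewords of length $n$, where $M\e^{-nR}\to1$, and all its letters are drawn independently from $P_X$. The decoder outputs a message of maximum likelihood, chosen uniformly at random in case of a tie. Its error probability, averaged over the code and a uniform message, is $\PRC(n)$. We write $\land$ and $\lor$ for minimum and maximum, and give $(\e^x-1)/x$ and its reciprocal the value $1$ at $x=0$.

\subsection{Error Exponent}

For $\lambda>0$ let $Z(\lambda)=\log\E_{X'}[\e^{\lambda\nu(X,Y,X')}]$. The random coding exponent is
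\begin{equation}
E_r(R)=-\min_{\alpha\in[0,1]}\{\alpha R+\Lambda(\alpha)\},\qquad
\Lambda(\alpha)=\log\E[\e^{\alpha Z(1/(1+\alpha))}]=\min_{\lambda>0}\log\E[\e^{\alpha Z(\lambda)}],
\label{exponent}
\end{equation}
where the last equality is H\"older's inequality. Let $\rho$ be a minimizing $\alpha$ and $\eta=1/(1+\rho)$. The critical rate $\Rcrit$ is the largest rate at which $\alpha=1$ is a minimizer. Throughout the paper $\Rcrit<R<I(X;Y)$, so that $0<\rho<1$.\footnote{No regularity is needed here. The function $\e^{\Lambda(\alpha)}=\int\E_{X'}[W(y|X')^{1/(1+\alpha)}]^{1+\alpha}Q(\rd y)$ is continuous on $[0,1]$, its integrand being at most $\E_{X'}[W(y|X')]$. Jensen's inequality gives $\Lambda(\alpha)\le\log\E[\e^{\alpha Z(1)/(1+\alpha)}]$, which is $-\alpha I(X;Y)+\so(\alpha)$ as $\alpha\downarrow0$ because $\E[\e^{Z(1)}]\le1$. So the minimum is attained, and not at $0$.}

Define $P_\rho$ by $\rd P_\rho/\rd P=\e^{\rho Z(\eta)-\Lambda(\rho)}$. Expectation, variance and $L^2$ norm under $P_\rho$ or its products are written $\E_\rho$, $\Var_\rho$ and $\|\cdot\|$. Let $\mu_2=\E_\rho[Z''(\eta)]$, and let $\Sigma=(\sigma_{ij})_{i,j=0,1}$ be the covariance matrix of $(Z(\eta),Z'(\eta))$ under $P_\rho$, with determinant $|\Sigma|$. We also put
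\[
w(y)=\E_{X'}[W(y|X')^\eta],\qquad z(x,y)=\log\frac{w(y)}{W(y|x)^\eta},\qquad Z_0=Z(\eta)=z(X,Y),
\]
\[
m(Y)=\E_\rho[Z_0|Y],\qquad v=\E_\rho[\Var_\rho(Z_0|Y)],\qquad \tau^2=\Var_\rho(m(Y)).
\]

\begin{proposition}\label{prop_tilt}
The measure $P_\rho$ factors into a law of $Y$ and a conditional law of $X$ as
\begin{equation}
P_\rho(\rd x,\rd y)=\e^{-\Lambda(\rho)}w(y)^{1+\rho}Q(\rd y)\cdot\e^{-z(x,y)}P_X(\rd x).
\label{factor}
\end{equation}
All the moments above are finite, and
\begin{equation}
\E_\rho[Z_0]=-R,\qquad v=\eta^2\mu_2,\qquad \sigma_{00}=v+\tau^2,\qquad |\Sigma|=\mu_2\tau^2.
\label{moments}
\end{equation}
\end{proposition}

\begin{proof}
Since $1-\rho\eta=\eta$, we have $\e^{\rho z}W=w^{1+\rho}\e^{-z}$ where $W>0$, which gives \eqref{factor}. Both $\E_\rho[\e^{-\rho Z_0}]=\e^{-\Lambda(\rho)}$ and $\E_\rho[\e^{Z_0}]\le1$ are finite, so $Z_0$ has a moment generating function near $0$ under $P_\rho$. By \eqref{exponent}, $\rho$ is an interior minimizer of $\alpha R+\log\E[\e^{\alpha Z_0}]$, and hence $\E_\rho[Z_0]=-R$.

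Next, $\eta\nu(X,Y,X')=Z_0-z(X',Y)$ and \eqref{factor} give $Z((1+t)\eta)=(1+t)Z_0+\log\E_\rho[\e^{-tZ_0}|Y]$ for small $t$. Differentiating at $t=0$ yields $\eta Z'(\eta)=Z_0-m(Y)$ and $\eta^2Z''(\eta)=\Var_\rho(Z_0|Y)$. Thus $\mu_2=\sigma_{11}=v/\eta^2$, $\sigma_{01}=v/\eta$ and $\sigma_{00}=v+\tau^2$, and \eqref{moments} follows.
\end{proof}

\begin{definition}
The channel $W$, with input law $P_X$, is \emph{nonsingular} if $\nu(X,Y,X')\notin\{-\infty,0\}$ with positive probability.
\end{definition}

\subsection{Lattice and Nonlattice Distributions}

A nonconstant real random variable has \emph{span} $p>0$ and \emph{offset} $a$ if it lies in $a+p\bbZ$ almost surely and in no such set with a larger $p$. If there is no such $p$, its span is $0$. Put $\Omega_p=(2\pi/p)\bbZ$ for $p>0$ and $\Omega_0=\{0\}$. The characteristic function of a variable with span $p\ge0$ has modulus one exactly on $\Omega_p$ \cite[Sect.~XV.1]{feller}.

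\begin{definition}
The span $h\ge0$ of a nonsingular $W$ is the span of $\nu(X,Y,X')$ conditioned to be finite. The pair $(W,R)$ is \emph{$(h',a')$-lattice} if $Z(\eta)$ has span $h'>0$ and offset $a'$. Otherwise it is \emph{nonlattice}, and we set $h'=a'=0$. It is \emph{pseudo-symmetric} if $(Z(\eta),Z'(\eta))$ lies on a line almost surely, that is, if $|\Sigma|=0$.
\end{definition}

We write $\ell=\eta h$ and $\chi(t)=\E_\rho\bigl[\,|\E_\rho[\e^{\im tZ_0}|Y]|^2\bigr]$.

\begin{proposition}\label{prop_span}
If $W$ is nonsingular, then $v>0$, $\chi(t)=1-vt^2+\so(t^2)$ as $t\to0$, and
\[
\{t:\chi(t)=1\}=\Omega_\ell\supset\Omega_{h'}.
\]
If $\ell>0$, then $Z_0$ modulo $\ell$ is almost surely a function of $Y$.
\end{proposition}

\begin{proof}
Under $P_\rho$ let $X''$ be a conditionally independent copy of $X$ given $Y$. Then $\chi\ge0$ is the characteristic function of $z(X,Y)-z(X'',Y)=\eta\nu(X,Y,X'')$, which has mean $0$ and variance $2v$. With respect to the original law of $(X,Y,X')$, the law of $(X,Y,X'')$ has density $\e^{\rho Z_0-\Lambda(\rho)-z(X',Y)}$, which is positive exactly where $\nu$ is finite. So the difference is nonconstant and has span $\ell$. The inclusion follows from $|\E_\rho[\e^{\im tZ_0}]|^2\le\chi(t)$, and the last claim from $\chi(2\pi/\ell)=1$.
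\end{proof}

\section{Exact Asymptotics for Nonsingular Channels}

Put $c=\ell/(\e^\ell-1)\in(0,1]$, so that $c\e^\ell=c+\ell$. For $u>0$ and $p>0$ define, as in \cite{honda17},
\begin{align}
g_h(u)&=1-\e^{-cu}\,\frac{1-\e^{-\ell u}}{\ell u}=\int_0^1\bigl(1-\e^{-(c+r\ell)u}\bigr)\rd r,
\qquad g_{\rho,h}(u)=u^{-\rho}g_h(u),\label{def_g}\\
\psi_{\rho,h,p}(x)&=\sum_{j\in\bbZ}p\,g_{\rho,h}(\e^{x+jp}),\qquad
\psi_{\rho,h}=\int_\bbR g_{\rho,h}(\e^x)\rd x=\frac{\Gamma(1-\rho)}{\rho}\,c^{1+\rho}\,\frac{\e^h-1}{h}.\nonumber
\end{align}
The last integral is computed in \eqref{gamma} below. We set $\psi_{\rho,h,0}(x)=\psi_{\rho,h}$. Since $0<g_h(u)\le1\land(c+\ell)u$, every $\psi_{\rho,h,p}$ is positive, continuous and periodic. The following is the main theorem of Honda \cite[Theorem 2]{honda17}.

\begin{theorem}\label{thm_main}
Let $W$ be nonsingular with span $h\ge0$, and let $\Rcrit<R<I(X;Y)<\infty$. Then
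\begin{equation}
\PRC(n)=(1+\so(1))\frac{(1+\rho)^\rho I_n}{\sqrt{(2\pi)^{1+\rho}\mu_2^\rho}}\,n^{-(1+\rho)/2}\e^{-nE_r(R)},
\label{main}
\end{equation}
where $I_n$ is given as follows in terms of $D=\sigma_{00}+\rho|\Sigma|/\mu_2$, $c_2=\eta\sqrt{2\pi\mu_2}$ and $\theta_n=n(a'+R)-\log(c_2\sqn)$. If $(W,R)$ is nonlattice, then $I_n=\psi_{\rho,h}/\sqrt D$. If $(W,R)$ is $(h',a')$-lattice, then
\begin{equation}
I_n=\frac{1}{\sqrt D}\,\E_V\left[\psi_{\rho,h,h'}\left(\theta_n-\frac{|\Sigma|V^2}{2\mu_2D}\right)\right]
\label{In}
\end{equation}
with $V$ standard normal. For a pseudo-symmetric pair these values reduce to $\psi_{\rho,h}/\sqrt{\sigma_{00}}$ and $\psi_{\rho,h,h'}(\theta_n)/\sqrt{\sigma_{00}}$, respectively.
\end{theorem}

By our convention for $h'=0$, formula \eqref{In} contains all the cases, and we prove them together. Sect.~\ref{sec_outline} gives the exact formula and an outline, and the two appendices complete the proof.

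\begin{remark}\label{rem_misprint}
The lattice formula printed in \cite{honda17} differs from \eqref{In} in two places, and in both the derivation there agrees with \eqref{In}. First, it has $na'$ for $n(a'+R)$. The derivation places the \emph{centered} sum on $na'+h'\bbZ$, and so uses $a'$ as the offset of $Z(\eta)+R$. Second, it omits the factor $\mu_2$ in front of $D$ in \eqref{In}. That factor, called $c_1$ there, is present up to the last change of variables. We also note that the theorem in \cite{honda17} is worded for $h>0$, while we include $h=0$.
\end{remark}

\section{Proof Outline of Theorem \ref{thm_main}}\label{sec_outline}

From now on $W$ is nonsingular, the pairs $(X_i,Y_i)$, $1\le i\le n$, are i.i.d.~with law $P_\rho$, and $\bmY=(Y_1,\dots,Y_n)$. Let
\[
S=\log M+\sum_{i=1}^nz(X_i,Y_i),\qquad
N(s)=\E_\rho\bigl[\e^S\idx{S<s}\,\big|\,\bmY\bigr],\qquad
H_M(u)=u-1+\Bigl(1-\frac uM\Bigr)^M.
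\]
The starting point is an identity valid at every block length.

\begin{proposition}\label{prop_exact}
We have $0\le N(s)\le M$ and
\begin{equation}
\PRC(n)=M^\rho\e^{n\Lambda(\rho)}\,\E_\rho\left[(1+\rho)\int_\bbR\e^{-(1+\rho)s}H_M(N(s))\,\rd s\right].
\label{exact}
\end{equation}
\end{proposition}

\begin{proof}
Fix a code $\bmx_1,\dots,\bmx_M$ and write $W_j=W^n(\bmy|\bmx_j)$. However ties are broken, the probability of correct decoding is $M^{-1}\int\max_jW_j\,\rd Q^n$. The error probability is therefore
\[
\frac1M\int\Bigl(\sum_jW_j-\max_jW_j\Bigr)\rd Q^n=\frac1M\int\!\!\int_0^\infty\bigl((K_t-1)\lor0\bigr)\,\rd t\,\rd Q^n,
\qquad K_t=\#\{j:W_j>t\}.
\]
For a random code and fixed $\bmy$, the count $K_t$ is binomial, so the mean of $(K_t-1)\lor0$ is $\E[K_t]-1+\Pr[K_t=0]=H_M(\E[K_t])$.

Outputs with some $w(y_i)=0$ contribute nothing. For the others substitute $t=(M\e^{-s}\prod_iw(y_i))^{1+\rho}$. Then $W^n(\bmy|\bmx)>t$ is equivalent to $\log M+\sum_iz(x_i,y_i)<s$, and the second factor of \eqref{factor} shows that $\E[K_t]$ is the value of $N(s)$ at $\bmY=\bmy$. Since $|\rd t|=(1+\rho)t\,\rd s$, the first factor of \eqref{factor} now gives \eqref{exact}.
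\end{proof}

To approximate $N$, put
\[
\beta_n=\sqrt{2\pi nv}=c_2\sqn,\qquad T=\frac{\E_\rho[S|\bmY]}{\sqn},\qquad
F(s)=\beta_n\e^{-s}N(s),\qquad G(s)=\e^{-(T-s/\sqn)^2/(2v)}.
\]
Let $L=S+\ell\bbZ$ if $\ell>0$ and $L=\bbR$ if $\ell=0$. By Proposition \ref{prop_span}, the set $L$ is determined by $\bmY$. The next lemma is proved in Appendix \ref{app_local}.

\begin{lemma}\label{lem_local}
The random variable $\ep_n=\sup_{s\in L}|F(s)-cG(s)|$ satisfies $\|\ep_n\|\to0$.
\end{lemma}

The rest of the proof, in Appendix \ref{app_main}, has three steps. Let $\kappa=\e^{-T^2/(2v)}/\beta_n$, and let $\lceil s\rceil$ be the least point of $L$ not below $s$. First, Lemma \ref{lem_local} lets us replace $N(s)$ in \eqref{exact} by $c\kappa\e^{\lceil s\rceil}$, and $H_M$ by its limit. Second, the expression in brackets then equals $\kappa^{1+\rho}\psi_{\rho,h,\ell}(S+\log\kappa)$. Third, averaging over $\bmY$ makes $T$ normal and removes the frequencies of $\psi_{\rho,h,\ell}$ outside $\Omega_{h'}$, which leaves $\psi_{\rho,h,h'}$.

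\appendices

\section{Local Limit Theorem Given the Received Sequence}\label{app_local}

\begin{proof}[Proof of Lemma \ref{lem_local}]
Let $\Phi_n(t)=\E_\rho[\e^{\im t(S/\sqn-T)}|\bmY]$. The variable $S/\sqn-T$ is a normalized sum of i.i.d.~copies of $Z_0-m(Y)$, which has mean $0$ and variance $v$. The central limit theorem and Proposition \ref{prop_span} give
\[
\E_\rho[\Phi_n(t)]\to\e^{-vt^2/2},\qquad \|\Phi_n(t)\|^2=\chi(t/\sqn)^n\to\e^{-vt^2}.
\]
Hence $\|\Phi_n(t)-\e^{-vt^2/2}\|\to0$ for every $t$.

Fix $0<b<2\pi/\ell\le\infty$ and a continuous function $k$ on $[-b,b]$, extended by zero. Define
\[
F_k(s)=\frac{\beta_n}{2\pi}\int k(t)\,\E_\rho[\e^{\im t(S-s)}|\bmY]\,\rd t
=\sqrt{\frac v{2\pi}}\int k(t/\sqn)\Phi_n(t)\,\e^{\im t(T-s/\sqn)}\rd t.
\]
If $k(t/\sqn)\Phi_n(t)$ is replaced by $\e^{-vt^2/2}$, the last expression becomes $G(s)$. Minkowski's inequality therefore gives
\begin{equation}
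\Bigl\|\sup_{s\in\bbR}|F_k(s)-k(0)G(s)|\Bigr\|
\le\sqrt{\frac v{2\pi}}\int\bigl\|k(t/\sqn)\Phi_n(t)-k(0)\e^{-vt^2/2}\bigr\|\,\rd t\to0.
\label{band}
\end{equation}
Here the convergence is dominated. Indeed, by Proposition \ref{prop_span} there is $a>0$ with $\chi(t)\le\e^{-at^2}$ on $[-b,b]$, so the integrand is at most $(\e^{-at^2/2}+\e^{-vt^2/2})\max|k|$.

Suppose first that $\ell>0$. Take $b=\pi/\ell$ and $k(t)=\ell\sum_{j\ge1}\e^{-j\ell(1-\im t)}$, so that $k(0)=c$. For $s\in L$, termwise integration gives
\[
F_k(s)=\beta_n\sum_{j\ge1}\e^{-j\ell}P_\rho[S=s-j\ell\,|\,\bmY]=F(s),
\]
and \eqref{band} proves the lemma.

Now suppose that $\ell=0$, so $c=1$. The function $F/\beta_n$ is the conditional density of $S$ plus an independent standard exponential variable. Let $J$ have the Fej\'er density, whose characteristic function is $(1-|t|)\lor0$. Given $\delta\in(0,1/2)$, choose $b$ with $\Pr[|J|>b\delta]\le\delta$, and take $k(t)=(1-|t|/b)/(1-\im t)$. Then $k(0)=1$, and $F_k(s)=\E_J[F(s-J/b)]$ by Fourier inversion. Since $\e^sF(s)$ is nondecreasing, splitting on the event $|J|\le b\delta$ yields
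\[
F_k(s+\delta)\ge(1-\delta)\e^{-2\delta}F(s),\qquad
F_k(s-\delta)\le\e^{2\delta}F(s)+\delta\sup F.
\]
Put $\ep_n'=\sup|F_k-G|$. The first inequality and $G\le1$ give $\sup F\le6(1+\ep_n')$, and the two inequalities give
\[
F_k(s-\delta)-5\delta\sup F\le F(s)\le F_k(s+\delta)+5\delta\sup F.
\]
As $G$ is Lipschitz with constant $(nv)^{-1/2}$, we obtain $\ep_n\le\ep_n'+(nv)^{-1/2}+30\delta(1+\ep_n')$. By \eqref{band}, $\limsup_n\|\ep_n\|\le30\delta$, and $\delta$ is arbitrary.
\end{proof}

\section{Proof of Theorem \ref{thm_main}}\label{app_main}

Let $A_n$ be $\beta_n^{1+\rho}$ times the expectation in \eqref{exact}, and let $I_n$ be given by \eqref{In}. It suffices to show that
\begin{equation}
A_n=\sqrt v\,I_n+\so(1).
\label{goal}
\end{equation}
Indeed, $I_n\ge D^{-1/2}\min\psi_{\rho,h,h'}>0$, so the error in \eqref{goal} is also a vanishing relative error. Then \eqref{main} follows from
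\[
M^\rho\e^{n\Lambda(\rho)}=(1+\so(1))\e^{-nE_r(R)},\qquad
\sqrt v\,\beta_n^{-1-\rho}=(1+\rho)^\rho\mu_2^{-\rho/2}(2\pi n)^{-(1+\rho)/2}.
\]

\emph{Step 1: replacing the integrand.}
The function $H(u)=u-1+\e^{-u}$ is $1$-Lipschitz on $[0,\infty)$, with $0\le H(u)\le u\land u^2$. For $0\le u\le M$ we have
\[
0\le H_M(u)\le H(u),\qquad H(u)-H_M(u)\le M(\e^{-u/M}-1+u/M)\le u^2/M.
\]
Let $N^*(s)=c\kappa\e^{\lceil s\rceil}=\e^{\lceil s\rceil}cG(0)/\beta_n$. Because $S\in L$, we have $N(s)=N(\lceil s\rceil)=\e^{\lceil s\rceil}F(\lceil s\rceil)/\beta_n$. Writing $s=x+\log\beta_n$ and using $s\le\lceil s\rceil\le s+\ell$, we get
\[
N(s)\lor N^*(s)\le\e^{x+\ell}(1+\ep_n),\qquad
|N(s)-N^*(s)|\le\e^{x+\ell}\left(\ep_n+\frac{|x+\log\beta_n|+\ell}{\sqrt{nv}}\right).
\]
By these bounds and Lemma \ref{lem_local}, the quantity $\Delta_n(x)=\E_\rho|H_M(N(s))-H(N^*(s))|$ tends to $0$ for each fixed $x$, and is at most $C(\e^x\land\e^{2x})$ with $C$ independent of $n$ and $x$. Since $0<\rho<1$, dominated convergence gives $\int\e^{-(1+\rho)x}\Delta_n(x)\rd x\to0$. Hence
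\begin{equation}
A_n=\beta_n^{1+\rho}\,\E_\rho\left[(1+\rho)\int_\bbR\e^{-(1+\rho)s}H(N^*(s))\,\rd s\right]+\so(1).
\label{step1}
\end{equation}

\emph{Step 2: the integral over $s$.}
Integration by parts turns the expression in brackets into $\int\e^{-(1+\rho)s}\,\rd H(N^*(s))$, the boundary terms vanishing because $H(u)\le u\land u^2$. Put $u=\kappa\e^s$. If $\ell>0$, then $H(N^*(s))$ is a step function whose jump at $s\in L$ is
\[
H((c+\ell)u)-H(cu)=\ell u\,g_h(u).
\]
If $\ell=0$, it has derivative $uH'(u)=u\,g_0(u)$. As $\e^{-(1+\rho)s}u\,g_h(u)=\kappa^{1+\rho}g_{\rho,h}(u)$, the integral equals $\kappa^{1+\rho}\psi_{\rho,h,\ell}(S+\log\kappa)$ in both cases. Therefore
\begin{equation}
A_n=\E_\rho\left[\e^{-(1+\rho)T^2/(2v)}\,\psi_{\rho,h,\ell}\Bigl(S-\frac{T^2}{2v}-\log\beta_n\Bigr)\right]+\so(1).
\label{step2}
\end{equation}

\emph{Step 3: the average over $\bmY$.}
For $\omega\in\bbR$ put $\zeta=\rho+\im\omega$. From \eqref{def_g} and $\int_0^\infty u^{-1-\zeta}(1-\e^{-u})\rd u=\Gamma(1-\zeta)/\zeta$ we find
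\begin{equation}
\gamma(\omega):=\int_\bbR g_{\rho,h}(\e^x)\e^{-\im\omega x}\rd x
=\frac{\Gamma(1-\zeta)}{\zeta}\int_0^1(c+r\ell)^\zeta\rd r
=\frac{\Gamma(1-\zeta)}{\zeta}\,c^{1+\zeta}\,\frac{\e^{(1+\zeta)\ell}-1}{(1+\zeta)\ell}.
\label{gamma}
\end{equation}
For $p=\ell$ and for $p=h'$ we have the absolutely convergent expansion
\begin{equation}
\psi_{\rho,h,p}(x)=\sum_{\omega\in\Omega_p}\gamma(\omega)\e^{\im\omega x}.
\label{series}
\end{equation}
If $p=0$, this is the definition. If $p>0$, it is the Fourier series of a continuous function. In that case $\ell>0$ by Proposition \ref{prop_span}, so $|\Gamma(1-\zeta)|\le\Gamma(1-\rho)$ gives $\gamma(\omega)=\lo(\omega^{-2})$. Inserting \eqref{series} in \eqref{step2}, we obtain
\begin{equation}
A_n=\sum_{\omega\in\Omega_\ell}\gamma(\omega)\beta_n^{-\im\omega}\,\E_\rho\bigl[\e^{\im\omega S}f_\omega(T)\bigr]+\so(1),
\qquad f_\omega(x)=\e^{-(1+\rho+\im\omega)x^2/(2v)}.
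\label{step3}
\end{equation}
Each term has modulus at most $|\gamma(\omega)|$, so we may treat the terms one at a time.

If $\omega\notin\Omega_{h'}$, then $|\E_\rho[\e^{\im\omega Z_0}]|<1$, and so for every $t$
\[
\bigl|\E_\rho[\e^{\im\omega S+\im tT}]\bigr|=\bigl|\E_\rho[\e^{\im\omega Z_0+\im t\,m(Y)/\sqn}]\bigr|^n\to0.
\]
The Gaussian $f_\omega$ is the Fourier transform of an integrable function. Hence $\E_\rho[\e^{\im\omega S}f_\omega(T)]\to0$ by dominated convergence.

If $\omega\in\Omega_{h'}$, then $\beta_n^{-\im\omega}\e^{\im\omega S}=\e^{\im\omega(na'+\log M-\log\beta_n)}=\e^{\im\omega\theta_n}+\so(1)$ is not random. Moreover $T=n^{-1/2}\sum_i(m(Y_i)+R)+\so(1)$ converges in law to $\tau V$, by \eqref{moments} and the central limit theorem. This includes the case $\tau=0$. Since $D=v+(1+\rho)\tau^2$ by \eqref{moments}, we get, with principal square roots,
\[
\E_\rho[f_\omega(T)]\to\E_V[f_\omega(\tau V)]=\sqrt{\frac{v}{D+\im\omega\tau^2}}
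=\sqrt{\frac vD}\;\E_V\bigl[\e^{-\im\omega\tau^2V^2/(2D)}\bigr].
\]

As $\Omega_{h'}\subset\Omega_\ell$, the terms that remain in \eqref{step3} are exactly those of \eqref{series} with $p=h'$. Thus
\[
A_n=\sqrt{\frac vD}\;\E_V\left[\psi_{\rho,h,h'}\Bigl(\theta_n-\frac{\tau^2V^2}{2D}\Bigr)\right]+\so(1).
\]
Since $\tau^2=|\Sigma|/\mu_2$, this is \eqref{goal}, and the theorem is proved. \hfill$\blacksquare$

\end{document}
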